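# Approximating the Edge Capacity Polytope to Within Half a Unit

Claude

*Autonomous unpublished manuscript*

**Abstract**

The edge capacity polytope describes one edge of a network loading problem with unsplittable demands and a single capacity size. Its linear relaxation can underestimate the required capacity by almost one unit. We ask how much of this error explicit inequalities are guaranteed to remove.

We show that for every fractional routing one mixed-integer rounding inequality, obtained by rounding the routing to the nearest 0–1 vector, reduces the error to at most half a unit. This gives a linear-time separation routine with which the undirected network loading problem attains at least 2/3 of the bound provided by all facets of all edge polytopes. For a single edge the constant 1/2 is best possible, even if all split cuts are added.

In contrast, the $c$-strong, $k$-split $c$-strong, residual capacity and sequentially lifted lower convex envelope inequalities together can leave an error of $1-O(1/\log n)$ on $n$ commodities. This remains true after $\Omega(\sqrt n/\log^2 n)$ rounds of Chvátal–Gomory cuts.

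## 1 Introduction

In a network loading problem, capacity is installed in integer units on the edges of a graph so that given commodities can be routed. We consider one capacity size and one path per commodity. The restriction of the problem to one edge is then a knapsack with a variable integer capacity. Its convex hull, the edge capacity polytope, was studied by Van Hoesel, Koster, Van de Leensel and Savelsbergh [10]. They showed that its non-trivial facets are facets of the undirected network model.

Several classes of valid inequalities are known. The residual capacity inequalities of Magnanti et al. [11] are valid even for splittable demands. Brockmüller et al. [3] introduced the $c$-strong inequalities. Atamtürk and Rajan [2] extended these to $k$-split $c$-strong and lifted cover inequalities, and in [10] they were extended to lower convex envelope inequalities and lifted covers. We refer to [1] for a survey, to [5] for exact separation, and to [9] for recent work with binary capacity variables. These classes have been compared by computation. We know of no earlier answer to the question of how far from the polytope a point satisfying them can be.

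We measure this distance by the capacity that must be added to reach the polytope. It is less than one unit for the linear relaxation. We show that a single inequality, chosen in linear time, brings it down to half a unit, whereas in the worst case the main classes above gain almost nothing.

The inequality is not new. It is a mixed-integer rounding inequality [13], and complementing each variable towards its nearer bound is the initial choice in the separation heuristic of Marchand and Wolsey [12]. Our contribution is the guarantee. Fukasawa and Goycoolea [8] observed experimentally that such inequalities give most of the bound obtainable from single rows.

The closest earlier theorem is that of Carr et al. [4], who proved that knapsack cover inequalities approximate the minimum knapsack problem within a factor 2, also by rounding at 1/2. Faenza et al. [7] give a short proof, and our Lemma 3.2 adapts this argument. A covering knapsack has one threshold to cross. With an integer capacity, the load can cross many thresholds in both directions, and Lemma 3.1 supplies the new argument that this requires.

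Section 2 defines the rounding inequalities. Section 3 proves the half-unit bound and extends it to rows with general integer and continuous variables. Section 4 treats separation and the undirected network model. Section 5 shows that split cuts cannot improve the constant. Section 6 gives the lower bound for the earlier classes. Section 7 shows that the bound fails for the directed polytope if its two directions are treated separately.

## 2 The Edge Capacity Polytope and Its Rounding Inequalities

Let $Q$ be a nonempty finite set of items with rational sizes $d^q$, and let $\delta$ be rational. Define

$$X=\{(x,f)\in\mathbb Z\times\{0,1\}^Q:\ x\ge \delta+d^Tf\}.$$

We call $X$ *standard* if $\delta=0$ and all $d^q>0$. This is the edge capacity set of [10]. In Sections 2 and 3 the data may have either sign.

The constraint defining $X$ is the *model inequality*. Together with $0\le f\le 1$ it defines the linear relaxation. For $S\subseteq Q$, let $e^S$ be its characteristic vector, write $d(S)=\sum_{q\in S}d^q$ (and likewise for other vectors), and put

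$$D(S)=\lceil \delta+d(S)\rceil,\qquad r(S)=\delta+d(S)+1-D(S)\in(0,1].$$

The capacity required by a fractional routing $f\in[0,1]^Q$ is

$$g(f)=\min\{x:(x,f)\in conv(X)\}.$$

Equivalently, $g(f)$ is the least value of $\sum_T\lambda_TD(T)$ over all convex combinations $f=\sum_T\lambda_Te^T$. The function $g$ is convex. The following bounds are the baseline for our results.

**Proposition 2.1** *We have $\delta+d^Tf\le g(f)<\delta+d^Tf+1$. If $X$ is standard, then $g(f)\le 2\max\{d^Tf,\max_qf^q\}$.*

**Proof.** The first claim follows from $0\le D(T)-\delta-d(T)<1$. If $X$ is standard, then $g(0)=0$. For $m=\max_qf^q>0$, convexity gives $g(f)\le m\,g(f/m)\le d^Tf+m$. ■

Fix $S\subseteq Q$ and let $r=r(S)$. Put $z^q=1-f^q$ for $q\in S$, and $z^q=f^q$ otherwise. The coefficient of $z^q$ in the model inequality is $-d^q$ or $d^q$, respectively. Write it uniquely as

$$k^q+\rho^q,\qquad k^q\in\mathbb Z,\quad -r<\rho^q\le 1-r .$$

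As in the shifting theorem of [2, 10], we absorb the integer parts into the capacity variable by setting $y=x-D(S)-\sum_qk^qz^q$. The model inequality becomes

$$y\ \ge\ \mu(z):=r-1+\sum_{q\in Q}\rho^qz^q. \tag{1}$$

**Definition 2.1** *The rounding inequality of $S$ is*

$$y\ \ge\ \nu(z):=\frac1r\sum_{q\in Q}\min\{\rho^q,0\}\,z^q. \tag{2}$$

*In the original variables we write it as $x\ge \ell_S(f)$.*

**Proposition 2.2** *(cf. [12, 13]) Inequality (2) holds at every point of the linear relaxation with $y\ge0$ or $y\le-1$. In particular, it is valid for $X$.*

**Proof.** If $y\ge0$, use $\nu(z)\le0$. If $y\le-1$, then (1) gives $r\nu(z)\le y+1-r\le ry$. ■

For $r=1$, inequalities (1) and (2) coincide. If $0<d^q\le1$ for all $q$, then (2) reads

$$x\ \ge\ D(S)-\sum_{q\in S}\min\Big\{\frac{d^q}{r},1\Big\}(1-f^q)+\sum_{q\notin S}\max\Big\{\frac{d^q+r-1}{r},0\Big\}f^q. \tag{3}$$

Suppose we drop the last sum. Replacing every minimum by $1$ then gives the $c$-strong inequality of $S$, and replacing it by $d^q/r$ gives the residual capacity inequality. Thus (3) dominates both.

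## 3 The Strength of a Single Rounding Inequality

We keep $S$ fixed and work in the variables $(y,z)$. For $T\subseteq Q$ define

$$\eta(T)=\lceil\mu(e^T)\rceil,\qquad s(T)=\eta(T)-\mu(e^T)\in[0,1).$$

Let $\gamma(z)$ be the least value of $\sum_T\lambda_T\eta(T)$ over all convex combinations $z=\sum_T\lambda_Te^T$. Then $\gamma$ is convex, and $g(f)=D(S)+\sum_qk^qz^q+\gamma(z)$.

The choice of the $\rho^q$ ensures that $\eta(T)=0$ whenever $|T|\le1$. Call $A\subseteq Q$ *flat* if $\eta(T)=0$ for all $T\subseteq A$. The next two lemmas show that the model inequality is accurate enough on sets that are not flat, and the rounding inequality on sets that are.

**Lemma 3.1** *If $A$ is not flat, then $\gamma(\frac12e^A)\le\mu(\frac12e^A)+\frac12$.*

**Proof.** Since $\mu$ is affine, it suffices to write $\frac12e^A$ as a convex combination of characteristic vectors on which $s$ has average at most $\frac12$.

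Choose a minimal $T\subseteq A$ with $\eta(T)\ne0$. It contains two distinct items $i$ and $j$. The pairs $(T,\ T\setminus\{i,j\})$ and $(T\setminus\{i\},\ T\setminus\{j\})$ have the same sum of characteristic vectors, but different sums of $\eta$. Name them $(T_1,T_2)$ and $(T_3,T_4)$ so that the first pair has the smaller sum of $\eta$. As $\eta$ is integer valued,

$$s(T_1)+s(T_2)\ \le\ s(T_3)+s(T_4)-1\ <\ 1. \tag{4}$$

Now consider the numbers $s(U)+s(A\setminus U)$ for $U\subseteq A$. If one of them is at most 1, the average of $e^U$ and $e^{A\setminus U}$ is the required combination. Otherwise they all lie in $(1,2)$. They differ by integers, because $\mu(e^U)+\mu(e^{A\setminus U})$ does not depend on $U$. Hence they are all equal, and the first inequality of (4) gives

$$s(A\setminus T_3)+s(A\setminus T_4)\ \le\ s(A\setminus T_1)+s(A\setminus T_2)-1\ <\ 1. \tag{5}$$

The characteristic vectors of $T_1$, $T_2$, $A\setminus T_3$ and $A\setminus T_4$ have average $\frac12e^A$. By (4) and (5), the average of $s$ on these four sets is less than $\frac12$. ■

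**Lemma 3.2** *Let $A$ be flat, $j\notin A$ and $0\le t\le\frac12$. Then $z=\frac12e^A+te^{\{j\}}$ satisfies $\gamma(z)\le\nu(z)+\frac12$.*

**Proof.** Let $A^-=\{q\in A:\rho^q<0\}$, and put

$$\alpha=-\rho(A^-)/r,\qquad \beta=-\min\{\rho^j,0\}/r.$$

Then $\nu(z)=-\alpha/2-t\beta$. We have $0\le\alpha<1$ because $\eta(A^-)=0$, and $0\le\beta<1$ because $\rho^j>-r$.

Give the sets $A\setminus A^-$, $A^-$ and $A^-\cup\{j\}$ the weights $\frac12$, $\frac12-t$ and $t$. This represents $z$, so

$$\gamma(z)\le t\,\eta(A^-\cup\{j\}).$$

If $\alpha+\beta<1$, then $\nu(z)\ge-\frac12$, and the claim follows from $\eta(A^-\cup\{j\})\le\eta(\{j\})=0$.

If $\alpha+\beta\ge1$, then $\beta>0$, and hence $\mu(e^{A^-\cup\{j\}})=r-1-r(\alpha+\beta)\le-1$. Therefore $\gamma(z)\le-t\le\nu(z)+\frac12$. ■

**Theorem 3.1** *(Half-Unit Theorem) Let $f\in[0,1]^Q$ and $S=\{q\in Q:f^q>\frac12\}$. Then*

$$\max\{\delta+d^Tf,\ \ell_S(f)\}\ \le\ g(f)\ \le\ \max\{\delta+d^Tf,\ \ell_S(f)\}+\tfrac12 .$$

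**Proof.** The first inequality follows from validity. The vector $z$ corresponding to $f$ lies in the box $B=[0,\frac12]^Q$, so it remains to prove

$$\gamma(z)\le\max\{\mu(z),\nu(z)\}+\tfrac12\qquad\text{for all } z\in B. \tag{6}$$

First consider an edge of $B$. It joins $\frac12e^A$ to $\frac12e^{A\cup\{j\}}$ for some $A$ and some $j\notin A$. If $A$ is flat, Lemma 3.2 gives (6) on this edge. Otherwise neither $A$ nor $A\cup\{j\}$ is flat. By Lemma 3.1, the convex function $\gamma-\mu$ is at most $\frac12$ at both endpoints, and hence on the whole edge. Thus (6) holds on every edge of $B$.

Now divide $B$ into the polytopes $B_1=B\cap\{\mu\ge\nu\}$ and $B_2=B\cap\{\mu\le\nu\}$. Each arises from $B$ by adding one linear inequality, so all its vertices lie on edges of $B$. The convex function $\gamma-\mu$ is therefore at most $\frac12$ at the vertices of $B_1$, and hence throughout $B_1$. The same argument applies to $\gamma-\nu$ on $B_2$. ■

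The theorem extends to any row in which an unrestricted integer variable is bounded below by an affine function of the other variables. This includes edges that carry both splittable and unsplittable commodities. For rational data, let

$$W=\Big\{(x,w)\in\mathbb Z\times\mathbb R^m:\ x\ge\delta+a^Tw,\ \ 0\le w\le u,\ \ w_i\in\mathbb Z\ (i\in I)\Big\}.$$

Here $0<u_i\le\infty$, and finite bounds of integer variables are integers. Put $r=\delta+1-\lceil\delta\rceil$. For $i\in I$ decompose $a_i=k_i+\rho_i$ as before. For $i\notin I$ set $k_i=0$ and $\rho_i=a_i$. The proof of Proposition 2.2 shows the validity of

$$x\ \ge\ \ell(w):=\lceil\delta\rceil+\sum_i\big(k_i+\min\{\rho_i,0\}/r\big)w_i .$$

Any point of the box satisfies $w\le u/2$ after suitable variables have been complemented.

**Corollary 3.1** *If $0\le\bar w\le u/2$ and $\bar x\ge\max\{\delta+a^T\bar w,\ \ell(\bar w)\}$, then $(\bar x+\frac12,\bar w)\in conv(W)$.*

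**Proof.** Replace each infinite $u_i$ by a positive integer that is at least $2\bar w_i$. For $i\in I$, substitute a sum of $u_i$ binary variables for $w_i$. For $i\notin I$, substitute $u_i/M$ times a sum of $M$ binary variables. This defines a set $X$ that maps linearly into $W$.

Give each binary variable belonging to $w_i$ the value $\bar w_i/u_i\le\frac12$, and apply Theorem 3.1 with $S=\emptyset$. If $r=1$, the rounding inequality of $X$ is its model inequality. If $r<1$, choose $M$ so large that $-r<a_iu_i/M\le1-r$ for all $i\notin I$. The rounding inequality of $X$ is then $x\ge\ell(w)$. In both cases the given point satisfies it, and the claim follows. ■

## 4 Separation and Network Loading Problems

In this section $X$ is standard. An error of half a unit says little when $x$ is small, so we add a second inequality for that range. Write $\ell_S(f)=b_S^Tf-c_S$. Since the origin belongs to $X$, we have $c_S\ge0$. The *companion* of the rounding inequality is

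$$(1+c_S)\,x\ \ge\ b_S^Tf. \tag{7}$$

It is valid for $X$: for $x\ge1$ it follows from $x\ge\ell_S(f)$, and $x=0$ forces $f=0$.

**Example 4.1** *For three items of size $0.4$ and $S=Q$, the rounding inequality is $x\ge f^1+f^2+f^3-1$, and its companion is $2x\ge f^1+f^2+f^3$. These are the two facets obtained by integer lifting in [10, Example 6.1].*

**Theorem 4.1** *Let $X$ be standard, and let $(\bar x,\bar f)$ belong to its linear relaxation. Put $\tau=\min\{\bar x,1\}$ and $S=\{q:\bar f^q>\tau/2\}$. Suppose the point satisfies the valid inequalities $x\ge f^q$ $(q\in Q)$, the rounding inequality of $S$, and its companion. Then*

$$g(\bar f)\ \le\ \min\{\bar x+\tfrac12,\ \tfrac32\bar x\}.$$

*These inequalities can be constructed and tested with $\mathcal O(|Q|)$ arithmetic operations, including rounding.*

**Proof.** For $\bar x\ge1$, apply Theorem 3.1. For $\bar x=0$ we have $\bar f=0$.

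Let $0<\bar x<1$ and $f'=\bar f/\bar x$. Then $f'\in[0,1]^Q$, $d^Tf'\le1$, and $S$ consists of the coordinates of $f'$ that exceed $\frac12$. Inequality (7) gives $\ell_S(f')\le1$. Theorem 3.1 yields $g(f')\le\frac32$, and convexity yields $g(\bar f)\le\bar x\,g(f')\le\frac32\bar x$.

Once $d(S)$ is known, each coefficient takes a constant number of operations. ■

Consider now the undirected non-bifurcated network loading model of [10, Section 2]. It minimizes $\sum_ec_ex_e$, with $c_e\ge0$, subject to routing constraints that do not involve $x$ and one standard capacity constraint per edge.

Let $v^*$ be the value of its linear relaxation after each capacity constraint is replaced by the complete edge capacity polytope. Let $v$ be the final value of a cutting plane algorithm that uses only the test of Theorem 4.1 on each edge. This algorithm terminates, since the test draws on finitely many inequalities.

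**Corollary 4.1** *We have $\frac23v^*\le v\le v^*$.*

**Proof.** All cuts are valid for the edge polytopes, so $v\le v^*$. If $(\bar x,\bar f)$ is the final solution, then $(\frac32\bar x,\bar f)$ satisfies the routing constraints and lies in every edge polytope. Hence $v^*\le\frac32v$. ■

## 5 The Split Closure

A *split* requires an integer linear form in $(x,f)$ to be at most $k$ or at least $k+1$, for an integer $k$. For each split, take the convex hull of the points of the linear relaxation that satisfy it. The intersection of these hulls is the *split closure* [6].

By Proposition 2.2, the split closure satisfies all rounding inequalities, so its error is at most $\frac12$. We show that this bound is sharp. The instance is modelled on the usual tight example for knapsack cover inequalities, in which each item is slightly too small to cover alone.

**Theorem 5.1** *For every integer $N\ge2$ there are a standard set $X$ with $N+1$ items and a vector $\bar f$ such that $(1+2/N,\bar f)$ belongs to the split closure and $g(\bar f)\ge\frac32$.*

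**Proof.** Put $u=1/(2N)$ and $\varepsilon=1/(2N^2)$. Let $d^1=\dots=d^N=u$ and $d^0=\frac12+u+\varepsilon$. We work on the face $f^0=1$, with $z^q=1-f^q$ for $q=1,\dots,N$. There the model inequality reads

$$x\ \ge\ 1+\varepsilon+u\Big(1-\sum_qz^q\Big).$$

Every integer point of the face has $x\ge1$, and has $x\ge2$ if $\sum_qz^q\le1$. Hence $x\ge2-\frac12\sum_qz^q$ holds on the corresponding face of $conv(X)$. Define $\bar f$ by $\bar f^0=1$ and $\bar z^q=1/N$. Then $g(\bar f)\ge\frac32$.

On the face, any split can be written as

$$\pi_0(x-1)+\sum_q\pi_qz^q\ \notin\ (k,k+1),$$

with integer data and $\pi_0\ge0$. Let $C$ be the convex hull of the points of the relaxed face that satisfy it. The set $C$ contains $(2,z)$ for every $z\in[0,1]^N$. It therefore suffices to find a point $(x,\bar z)\in C$ with $x\le1+2/N$.

Suppose first that $\pi_0=0$ or $\pi_0\ge N$. Choose $\xi\in[\varepsilon,\varepsilon+1/N]$ with $\pi_0\xi$ integer. The points $(1+\xi,e^{\{q\}})$ belong to $C$, and their average is as required.

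Now let $0<\pi_0<N$ and $I=\{q\ge1:\pi_q=k\}$. Since $0<\pi_0\varepsilon<1$, the point $(1+\varepsilon,e^{\{q\}})$ belongs to $C$ for each $q\notin I$. If $|I|\le1$, use $(2,e^{\{q\}})$ for $q\in I$ and take the average. It has $x\le1+\varepsilon+1/N$.

If $|I|\ge2$, put

$$w=\frac{e^I}{|I|},\qquad t=\frac{\pi_0\varepsilon}{\pi_0u-k}.$$

As $0<\pi_0u<\frac12$, we have $|\pi_0u-k|\ge\pi_0u$, and so $|t|\le\varepsilon/u=1/N$. The point $(1+\varepsilon-ut,\ (1+t)w)$ lies in the relaxed face and gives the form the value $k$. Hence it belongs to $C$.

Combine this point with $(2,0)$ if $t>0$, or with $(2,2w)$ if $t<0$, giving the second point weight $|t|/(1+|t|)$. The result is a point $(x,w)\in C$ with $x\le1+2\varepsilon+1/N\le1+2/N$. Giving it weight $|I|/N$, and each $(1+\varepsilon,e^{\{q\}})$ with $q\notin I$ weight $1/N$, yields the required point. ■

The point in this theorem has $x\ge1$, so it also satisfies all companions and all inequalities $x\ge f^q$. Thus the constants $\frac12$ and $\frac32$ of Theorem 4.1 remain best possible when all split cuts are added.

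## 6 Lower Convex Envelope Inequalities

We recall the construction of [10, Section 5] for a standard set with sizes in $(0,1]$. Partition $Q$ into $Q^0$, $Q^1$ and $S$, and fix the variables of $Q^0$ at 0 and those of $Q^1$ at 1. Let $S_k$ consist of the $k$ smallest items of $S$. Each segment of the lower convex envelope of the points $(k,D(Q^1\cup S_k))$ gives an inequality in $x$ and $\sum_{q\in S}f^q$. The fixed variables are then lifted maximally, one at a time, in any order.

We call the results *lifted envelope inequalities*. They include the lifted minimal covers of [10, Section 6], in which the capacity variable is lifted first. A set $T$ is *tight* for an inequality if $(D(T),e^T)$ satisfies it with equality.

**Lemma 6.1** *Every lifted envelope inequality can be written as $ax\ge b^Tf-c$ with integer coefficients, where either $a=1$ or there are tight sets $T_1\subset T_2$ with*

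$$a=|T_2\setminus T_1|,\qquad b^q=D(T_2)-D(T_1)>0\quad\text{for all } q\in T_2\setminus T_1. \tag{8}$$

**Proof.** A horizontal segment can be written with $a=1$. For any other segment, with endpoints at $k_1<k_2$, take $T_i=Q^1\cup S_{k_i}$ and $a=k_2-k_1$. The coefficients are then integers. Maximal sequential lifting preserves integrality and leaves the inequality unchanged on the original face. ■

Let $P_0$ be the linear relaxation together with all residual capacity inequalities and all lifted envelope inequalities. Let $P_{t+1}$ be the Chvátal–Gomory closure of $P_t$. The $c$-strong and $k$-split $c$-strong inequalities arise by integer rounding from a multiple of the model inequality and the bounds (see [1]), so they hold on $P_1$.

**Theorem 6.1** *For every integer $L\ge11$ there are a standard set $X$ with $n=\Theta(e^{2L})$ items of sizes in $(0,1)$, and a vector $\bar f$ with all coordinates above $\frac12$, such that*

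*(i). $(1+1/L,\bar f)\in P_t$ for all $t\le e^L/L^2$,*

*(ii). $g(\bar f)\ge\ell_Q(\bar f)\ge2-21/L$.*

**Proof.** Let $N$ be the least integer with $H_N:=\sum_{q=1}^N1/q\ge2L$. Then $H_N<2L+1$ and $e^{2L-1}\le N<e^{2L}$. Put

$$\theta=\frac1{2L^2},\qquad\varepsilon=\frac5L,\qquad K=\varepsilon e^{L-1}.$$

Note that $K\ge e^L/L\ge L$.

There are $N$ *small* items, with $d^q=\theta/q$ for $q=1,\dots,N$. There are two *large* items $u$ and $v$, with $d^u=\frac12$ and $d^v=\frac12-(H_N-L)\theta$. Thus $d(Q)=1+L\theta$ and $D(Q)=2$. Both large items have size greater than $L\theta$, so any set that omits one of them needs at most one unit.

Let $\bar f^q=1-\varepsilon$ for all $q\in Q$. Since $r(Q)=L\theta$, formula (3) gives

$$\ell_Q(\bar f)=2-\varepsilon(2+H_N/L)\ge2-21/L.$$

This proves (ii).

We have $d^T\bar f\le1$, so $(1,\bar f)$ is feasible when demands are splittable. It therefore satisfies all residual capacity inequalities.

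Next consider a valid inequality $ax\ge b^Tf-c$ with integer coefficients. Necessarily $a\ge0$. We claim that $(1,\bar f)$ satisfies it if $a\le K$ or if (8) holds.

Dropping an item preserves feasibility. Hence negative coefficients $b^q$ can be replaced by zero without losing validity, and no tight set contains an item with a negative coefficient. We may thus assume $b\ge0$. We must prove

$$(1-\varepsilon)\,b(Q)-c\le a. \tag{9}$$

Validity gives $b(Q)-c\le2a$, so $\varepsilon b(Q)\ge a$ is sufficient for (9).

*Case 1: $a\le K$.* If $b(Q)-c\le a$, then (9) is clear. Otherwise validity forces the support $T$ of $b$ to have $D(T)=2$. Then $d(Q\setminus T)<L\theta$, so the small items in $T$ have total size greater than $L\theta$. Any $m$ small items have total size at most $\theta(1+\ln m)$. Hence $b(Q)\ge|T|>e^{L-1}$, and $\varepsilon b(Q)\ge K\ge a$.

*Case 2: $a>K$, and (8) holds with $D(T_1)=0$.* Here $T_1=\emptyset$ and $c=0$. If $D(T_2)=2$, dropping a large item from $T_2$ would give $2(a-1)\le a$, which is false. So $D(T_2)=1$, all coefficients on $T_2$ equal 1, and $b(T_2)=a$.

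Some large item has coefficient at most 1. Indeed, if $u\in T_2$, then $b^u=1$. If $u\notin T_2$, then $b(Q\setminus\{u\})\le a=b(T_2)$, so $b^v\le1$. Dropping such an item from $Q$ gives $b(Q)\le a+1$. Since $\varepsilon(a+1)\ge1$, inequality (9) follows.

*Case 3: $a>K$, and (8) holds with $D(T_1)=1$.* Here $D(T_2)=2$, and $U=T_2\setminus T_1$ consists of $a$ items with coefficient 1. They are all small, since dropping a large item of $U$ from $T_2$ would give $2a-1\le a$.

As $T_1$ is tight, adding an item of $U$ to it must require a second unit. Hence $d(T_1)>1-\theta$, that is, $d(Q\setminus T_1)<(L+1)\theta$. The small items of $T_1$ therefore have total size greater than $(L-1)\theta$. Form disjoint groups of these items greedily, each of total size in $[\theta,2\theta)$, until less than $\theta$ remains. This produces more than $L/2-1$ groups.

Let $U'$ consist of the $\lceil a/2\rceil$ smallest items of $U$. Each has index at least $\lceil a/2\rceil$, so $d(U')\le\theta$. For every group $C$, the set $(T_1\setminus C)\cup U'$ fits into one unit. Tightness of $T_1$ gives $b(C)\ge b(U')\ge a/2$. Consequently

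$$\varepsilon b(Q)\ \ge\ \frac5L\cdot\frac{L-2}2\cdot\frac a2\ \ge\ a.$$

This proves the claim. By Lemma 6.1, $(1,\bar f)\in P_0$.

Finally, we show by induction that $(1+t/K,\bar f)\in P_t$. A Chvátal–Gomory cut for $P_t$ has the form $ax\ge b^Tf-\lfloor c\rfloor$, where $a$ and $b$ are integral and $ax\ge b^Tf-c$ holds on $P_t$. If $a\le K$, Case 1 shows that the cut holds at $(x,\bar f)$ for all $x\ge1$. If $a>K$, increasing $x$ by $1/K$ increases the left-hand side by more than 1, which pays for the rounding. Since $t/K\le1/L$ for $t\le e^L/L^2$, statement (i) follows. ■

Here $L=\Theta(\log n)$. Thus after $\Theta(\sqrt n/\log^2n)$ rounds, the error is still $1-O(1/\log n)$ and the ratio is $2-O(1/\log n)$. Asymptotically these are the bounds of Proposition 2.1. The single inequality selected by Theorem 3.1 removes all but $O(1/\log n)$ of this error. For a related result on a fixed number of rounds for the minimum knapsack problem, see [7].

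## 7 The Directed Edge Capacity Polytope

In the directed model of [10, Section 8], each capacity unit serves both directions of the edge. The corresponding set is

$$Y=\{(x,f,h):\ (x,f)\in X,\ (x,h)\in X\}.$$

Here no uniform additive bound below one unit can be obtained by treating the directions separately, even with a complete description of $conv(X)$.

**Proposition 7.1** *For every integer $m\ge2$ there are a standard set $X$ with sizes at most 1, and points $(k,\bar f),(k,\bar h)\in conv(X)$, such that $(x,\bar f,\bar h)\in conv(Y)$ implies $x\ge k+\frac{m-1}{m+1}$.*

**Proof.** Take a set $F$ of $m^2$ items of size $1-1/m^2$ and a set $H$ of $k=m^2-m$ items of size 1. Put $\bar f=\frac m{m+1}e^F$ and $\bar h=e^H$. Then $(k,\bar h)\in X$, and $(k,\bar f)=\frac m{m+1}(m^2-1,e^F)\in conv(X)$.

Consider a point of $Y$ on the face $h=\bar h$, and let $j=f(F)$. We have $x\ge k$. Moreover, $x\ge j$ if $j<m^2$, and $x\ge m^2-1$ if $j=m^2$. In all cases

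$$x-k\ \ge\ (1-1/m)\,(f(F)-k).$$

This inequality holds on the corresponding face of $conv(Y)$. Substituting $\bar f(F)-k=m/(m+1)$ proves the claim. ■

## 8 Concluding Remarks

The worst-case error on one edge is one unit for the linear relaxation, and it remains one unit after the classes of Section 6 are added. It is exactly half a unit both for a single well-chosen rounding inequality and for the whole split closure.

These are worst-case statements. They do not conflict with the good computational results for $c$-strong and envelope inequalities in [2, 10], and we have performed no experiments. Also, Corollary 4.1 compares two relaxations and does not bound the gap to the integer optimum of the network problem.

For the directed polytope, Proposition 7.1 shows that a uniform error bound below one unit requires inequalities involving both directions. We leave open whether an explicit class of such inequalities achieves one.

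## References

[1] A. Atamtürk and O. Günlük. Multi-commodity multi-facility network design. arXiv:1707.03810, 2017.

[2] A. Atamtürk and D. Rajan. On splittable and unsplittable flow capacitated network design arc-set polyhedra. *Mathematical Programming*, 92:315–333, 2002.

[3] B. Brockmüller, O. Günlük, and L.A. Wolsey. Designing private line networks – polyhedral analysis and computation. CORE Discussion Paper 9647, 1996.

[4] R.D. Carr, L.K. Fleischer, V.J. Leung, and C.A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of SODA 2000*, pages 106–115.

[5] L. Chen, W.-K. Chen, M.-M. Yang, and Y.-H. Dai. An exact separation algorithm for unsplittable flow capacitated network design arc-set polyhedron. arXiv:2009.12550, 2020.

[6] W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47:155–174, 1990.

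[7] Y. Faenza, I. Malinović, M. Mastrolilli, and O. Svensson. On bounded pitch inequalities for the min-knapsack polytope. arXiv:1801.08850, 2018.

[8] R. Fukasawa and M. Goycoolea. On the exact separation of mixed integer knapsack cuts. *Mathematical Programming*, 128:19–41, 2011.

[9] L.M. Greening, S.S. Dey, and A.L. Erera. Strengthening dual bounds for multicommodity capacitated network design with unsplittable flow constraints. arXiv:2512.25018.

[10] S.P.M. van Hoesel, A.M.C.A. Koster, R.L.M.J. van de Leensel, and M.W.P. Savelsbergh. Polyhedral results for the edge capacity polytope. ZIB-Report 00-22, 2000. Journal version: *Mathematical Programming*, 92:335–358, 2002. Section and example numbers refer to the report.

[11] T.L. Magnanti, P. Mirchandani, and R. Vachani. The convex hull of two core capacitated network design problems. *Mathematical Programming*, 60:233–250, 1993.

[12] H. Marchand and L.A. Wolsey. Aggregation and mixed integer rounding to solve MIPs. *Operations Research*, 49:363–371, 2001.

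[13] G.L. Nemhauser and L.A. Wolsey. A recursive procedure to generate all cuts for 0–1 mixed integer programs. *Mathematical Programming*, 46:379–390, 1990.
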